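# A Short Proof That Fourier-Neural Recurrent Networks Are Identifiable From Finite Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, elementary proof of Koplon and Sontag's identification theorem for single-input, single-output recurrent networks with activation $\exp(ix)$. The proof needs fewer hypotheses than the original. Suppose that the dimension is known, the input weights are distinct and nonzero, and the output weights are nonzero. Then all weights are determined, up to renumbering the neurons, by the exact responses to finitely many real input sequences applied at one unknown initial state. These sequences have length at most two and depend only on the dimension. If the network is observable, the initial state is determined as well.

**Keywords:** recurrent neural networks, identifiability, exponential sums

## 1 Introduction

A recurrent network is specified by its weights and its initial state, but an experimenter sees only inputs and outputs. Before fitting such a model, one would like to know whether finitely many experiments can single out the weights. Koplon and Sontag [6] showed that they can when the activation is the complex exponential and the weights satisfy certain nondegeneracy and arithmetic conditions.

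The difficulty is the periodicity of the activation. Equally spaced inputs reveal an input weight only up to a period, and the value of a neuron reveals its argument only modulo $2\pi$. We remove both ambiguities with one lemma on exponential sums.

### Comparison With Earlier Work

The proof in [6], which is the only one we know of, is a reconstruction procedure. For the first ambiguity, it applies linear realization theory at two input spacings and pairs the two resulting lists of eigenvalues by an integer search. For the second, it imposes an arithmetic condition, called R(B), on the input weights. A rank computation and a lemma based on R(B) then justify another integer search.

The proof below needs no realization theory, pairing of eigenvalues, or arithmetic condition. Its tools are a product of affine functions and the fact that $\mathbb R$ is uncountable. From [6] we keep the formulas for the first two outputs, the use of an irrational spacing, and the order $B$, $C$, $A$ in which the weights are found.

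Identifiability of recurrent networks with other activations, from their complete input/output behavior, is studied in [1]. For analytic models one can pass from complete behavior to finitely many generic experiments by a theorem of Sontag [9]; see [5] for a recent argument of this kind. That route rests on the dimension theory of analytic sets, and we do not use it. Fixed finite sample sets for irreducible shallow sigmoidal networks are constructed in [11].

### The Approach Taken

We sample at the points $p+q\sqrt2$, so that both spacings appear in a single grid. A finite piece of this grid determines any exponential sum with a bounded number of terms. It follows that only countably many such sums are integer-valued on that piece, and one further sample excludes all the nonconstant ones. This observation replaces R(B), and it works for all input weights at once.

The two ingredients have precedents. The first is the standard interpolation argument of the multivariate Prony method [7, 8], a finite form of the Dedekind–Artin independence of characters [2]; see also [4] on combining two spacings. The second, that one generic experiment disposes of countably many candidates, appears in [10, Proposition 4.1]. Our contribution is to apply them to integer-valued sums, for which countability is automatic.

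## 2 Main Results

Let $\sigma(z)=e^{iz}$, and let $\vec\sigma$ apply $\sigma$ to each coordinate of a vector. An *exp-system* $\Sigma$ of dimension $n$ is given by

$$x(t+1)=\vec\sigma\big(Ax(t)+Bu(t)\big),\qquad y(t)=Cx(t),\qquad x(0)=x_0, \tag{1}$$

where $A=(a_{jk})\in\mathbb C^{n\times n}$, $B=(b_j)\in\mathbb C^{n\times1}$, $C=(c_j)\in\mathbb C^{1\times n}$, and $x_0\in\mathbb C^n$. Its *response* to an input sequence of length $t\ge0$ is $y(t)$. Renumbering the coordinates changes no response. The system is *observable* if, with $A,B,C$ fixed, any two distinct initial states give different responses to some input sequence.

Let $E_m$ be the set of functions of a real variable of the form

$$f(u)=\sum_{k=1}^r w_k\,\sigma(\beta_ku),\qquad r\le m,\quad w_k,\beta_k\in\mathbb C. \tag{2}$$

We call the $\beta_k$ *frequencies*. They can always be made distinct by collecting terms. Put

$$G_m=\{\,p+q\sqrt2\;:\;p,q\in\mathbb Z_{\ge0},\ p+q<m\,\}.$$

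**Lemma 2.1 (Sampling Lemma)** *Let $m\ge1$.*

*a. If a sum (2) with distinct frequencies vanishes on $G_m$, then every $w_k$ is zero.*

*b. There is a real number $\tau$ such that every $f\in E_m$ that is integer-valued on $G_{2m}\cup\{\tau\}$ is constant.*

The proof is in Section 3. Given $n$, take $\tau$ from part (b) with $m=n+1$, and set

$$S=G_{2n+2}\cup\{\tau\}.$$

This finite set of real numbers depends only on $n$.

**Theorem 1** *Let $\Sigma$ be an exp-system of dimension $n$ such that*

1. *$b_1,\dots,b_n$ are distinct and nonzero, and*
2. *$c_1,\dots,c_n$ are nonzero.*

*Let $\hat\Sigma$ be any exp-system of dimension $n$ with the same responses as $\Sigma$ to all input sequences of length at most two with values in $S$. Then, after renumbering the coordinates of $\hat\Sigma$,*

$$\hat A=A,\qquad \hat B=B,\qquad \hat C=C.$$

*If $\Sigma$ is observable, then also $\hat x_0=x_0$.*

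This contains Theorem 1 of [6], including the finiteness of the data. That theorem asserts uniqueness of $A,B,C$, and of $x_0$ in the observable case, for systems of known dimension that satisfy the following conditions:

- All $b_j$ and $c_j$ are nonzero, and $|b_1|<\dots<|b_n|$.
- $b_j-b_k\notin2\pi\mathbb Z$ for $j\ne k$.
- R(B): the column space of the matrix $\big(\sigma(lb_j)-1\big)_{1\le l\le n+1,\ 1\le j\le n}$ contains no nonzero integer vector.

The first condition implies our hypotheses. When both systems satisfy it, the ordering by modulus forces the renumbering to be the identity. The other two conditions are not needed.

Theorem 1 is proved in Section 4. Sections 3 and 4 rely on none of the references.

## 3 Proof of Sampling Lemma

(a) The points $P_k=\big(\sigma(\beta_k),\sigma(\sqrt2\,\beta_k)\big)\in\mathbb C^2$ are distinct. Indeed, if $P_j=P_k$, then $d=(\beta_j-\beta_k)/2\pi$ and $\sqrt2\,d$ are both integers, so $d=0$. The hypothesis says that

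$$\sum_k w_k\,Q(P_k)=0$$

for every monomial $Q=X^pY^q$ with $p+q<m$, and hence for every polynomial $Q$ of degree less than $m$. Fix $j$. For each $k\ne j$, choose an affine function that vanishes at $P_k$ but not at $P_j$. Taking $Q$ to be their product gives $w_j=0$.

(b) Two members of $E_m$ that agree on $G_{2m}$ are equal, by (a) applied to their difference. Since $G_{2m}$ is finite, only countably many members of $E_m$ are integer-valued on it. Each nonconstant one is analytic, so it takes integer values at only countably many points. Choose $\tau\in\mathbb R$ outside the union of these countable sets. ∎

## 4 Proof of Identification Theorem

Write $A_j$ for the $j$th row of $A$, and put $\xi_j=\sigma(A_jx_0)\ne0$. After one input $u$, the state $x^u$ has coordinates $\xi_j\sigma(b_ju)$. The responses to the sequences $(u)$ and $(u,v)$ are therefore

$$y_u=\sum_j c_j\xi_j\,\sigma(b_ju),\qquad y_{u,v}=\sum_j c_j\,\sigma(A_jx^u)\,\sigma(b_jv).$$

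Hats denote the same quantities for $\hat\Sigma$.

### Finding B

The function $u\mapsto y_u-\hat y_u$ lies in $E_{2n}$ and vanishes on $G_{2n}\subset S$. By Lemma 2.1(a), its terms cancel frequency by frequency. The $n$ distinct frequencies $b_j$ have nonzero coefficients in $y_u$, so they all occur among $\hat b_1,\dots,\hat b_n$. After renumbering, we have $\hat B=B$ and

$$c_j\xi_j=\hat c_j\hat\xi_j\qquad\text{for all }j. \tag{3}$$

### Finding C

For each $u\in S$, Lemma 2.1(a) applied to $v\mapsto y_{u,v}-\hat y_{u,v}$ gives $c_j\sigma(A_jx^u)=\hat c_j\sigma(\hat A_j\hat x^u)$ for all $j$. In other words, the function

$$g_j(u)=A_jx^u-\hat A_j\hat x^u=\sum_k\big(a_{jk}\xi_k-\hat a_{jk}\hat\xi_k\big)\,\sigma(b_ku)$$

satisfies $\sigma(g_j(u))=\hat c_j/c_j$ on $S$. Since $0\in S$, the function $(g_j-g_j(0))/2\pi\in E_{n+1}$ is integer-valued on $S$. By Lemma 2.1(b) it is constant, hence zero. Its frequencies $0,b_1,\dots,b_n$ are distinct, so Lemma 2.1(a) gives

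$$a_{jk}\xi_k=\hat a_{jk}\hat\xi_k\qquad\text{for all }j,k. \tag{4}$$

Thus $g_j=0$ and $\hat c_j/c_j=\sigma(0)=1$, that is, $\hat C=C$.

### Finding A and the Initial State

Now (3) gives $\hat\xi_j=\xi_j$ for all $j$, and (4) gives $\hat A=A$. Moreover, $\hat x^u=x^u$ for every $u$, and the response of length zero gives $C\hat x_0=Cx_0$. So $x_0$ and $\hat x_0$ give the same response to every input sequence. If $\Sigma$ is observable, they are equal. ∎

## 5 Inputs and Reconstruction

The proof is complete. The following remarks, on which it does not depend, compare its experiments with those of [6].

**Remark 5.1 (An explicit input set)** The point $\tau$ serves only to keep the proof elementary. It can be omitted by using the Gelfond–Schneider theorem [3]: if $\ell\in\mathbb C$ is nonzero and $\lambda$ is algebraic and irrational, then $e^\ell$ and $e^{\lambda\ell}$ are not both algebraic.

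Let $f$ be as in (2), with distinct frequencies and nonzero coefficients, and suppose that $f$ is integer-valued on $G_{2m}$. Fix $h\in\{1,\sqrt2\}$. The $m+1$ integer vectors $(f(s+lh))_{s\in G_m}$, $0\le l\le m$, lie in the span of the $r\le m$ vectors $(\sigma(\beta_ks))_{s\in G_m}$. They are therefore dependent over $\mathbb C$, and hence over $\mathbb Q$. A rational dependence gives a nonzero $R\in\mathbb Q[X]$ with

$$\sum_k w_k\,R(\sigma(\beta_kh))\,\sigma(\beta_ks)=0\qquad(s\in G_m).$$

By Lemma 2.1(a), each $\sigma(\beta_kh)$ is a root of $R$. So $\sigma(\beta_k)$ and $\sigma(\sqrt2\beta_k)$ are both algebraic, which forces $\beta_k=0$. Thus $f$ is constant, and Theorem 1 holds with $S=G_{2n+2}$. □

**Remark 5.2 (The number of experiments)** Theorem 1 uses $O(n^4)$ input sequences, while [6] uses $O(n^2)$. Our argument also needs only $O(n^2)$ if the sequences of length two are chosen after $B$ has been found from the $n(2n+1)$ inputs in $G_{2n}$.

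By Lemma 2.1(a), there are $n$ values of $v$ on which the functions $\sigma(b_kv)$ are linearly independent. Likewise, there are $n+1$ values of $u$, including $0$, on which $1,\sigma(b_1u),\dots,\sigma(b_nu)$ are linearly independent. Only countably many linear combinations of the latter functions are integer-valued at these points. As in Lemma 2.1(b), one more value of $u$ excludes the nonconstant ones. Section 4 then applies with these $n(n+2)$ pairs $(u,v)$, the same number of pairs as in [6]. □

**Remark 5.3 (Reconstruction)** In exact arithmetic, the argument also yields a procedure like that of [6]. Let $P_j=(\sigma(b_j),\sigma(\sqrt2\,b_j))$. The responses $y_u$ give $L(Q)=\sum_jc_j\xi_jQ(P_j)$ for all polynomials $Q$ of degree less than $2n$. For $\deg Q\le n$, consider the linear conditions that $L(QR)=0$ whenever $\deg R<n$. By the interpolation in Section 3, they say that $Q$ vanishes at every $P_j$, and the common zeros of these $Q$ are exactly the $P_j$. A search through the logarithms of the first coordinate of $P_j$, tested against the second, finds $b_j$.

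Linear equations then give $c_j\xi_j$ and $F_j(u)=c_j\sigma(A_jx^u)$ for $u\in S$. For each $j$, run through the countably many choices of logarithms until the linear system

$$\gamma+\sum_k z_k\,\sigma(b_ku)=-i\log F_j(u)\qquad(u\in S)$$

has a solution. The true parameters supply one such choice. By the argument leading to (4), every solution has $z_k=a_{jk}\xi_k$ and $\sigma(\gamma)=c_j$. Division gives the $\xi_k$ and then $A$. □

**Example 5.4** The hypotheses of [6], read literally, allow $b_j\in2\pi\mathbb Z\setminus\{0\}$, although Remark 4.1 of that paper needs $\sigma(b_j)\ne1$. Take $n=1$, $B=2\pi$, and $C=x_0=1$. The matrix in R(B) is zero, so R(B) holds. The choices $A=0$ and $A=2\pi$ give the same responses to all sequences of length at most one and to all integer sequences of length two. The experiments of [6] therefore do not separate them. Theorem 1 covers this case.

## 6 Topics for Further Study

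All of our statements concern exact data, and we prove no bound on the effect of noise. Such a bound would call for a quantitative form of Lemma 2.1(b), for sums with bounded parameters whose samples are close to integers. It would also be useful to have an explicit family of $O(n^2)$ input sequences, fixed in advance, for which Theorem 1 holds.
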